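# The Lifespan of a Secret Block Structure against an Eavesdropper with Few Antennas

Claude

*Autonomous unpublished manuscript*

**Abstract.** A secret partition of $N$ channel inputs into $R$ blocks of length $d$ can serve as a reusable key for block-sparse private communication. The known attacks on this key use fourth order moments, and their guarantees require at least about $\sqrt N$ receive antennas. We ask how many transmissions the key survives when the eavesdropper has fewer, and give matching upper and lower bounds. Against a single antenna and for fixed $d$, the key falls after $N^{(2+o(1))\sqrt{N-R}}$ transmissions, unless the activation probability is $1/2$, in which case the exponent gains a factor $\sqrt2$. We find the sharp exponent for every array of $M=N^{o(1)}$ antennas. For polynomial $M$, we find the lifespan up to a constant factor. It follows a staircase with jumps at $M=N^{1/4},N^{1/6},\dots$, and the transmitter gains a whole step by choosing the activation probability at a zero of a Bernoulli cumulant.

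## 1. Introduction

Physical layer security draws privacy from a gap between what a legitimate receiver and an eavesdropper can infer from a transmission. Ferreira Da Costa and Mitra [1] create such a gap by keeping the block structure of a block-sparse message secret. They also show that reusing this structure exposes it to a fourth moment attack, whose cost they put at $L_{\rm crit}=N^4\log^4(N)/(M^4d)$ snapshots. Their later work with Li [2] refines the attack by spectral clustering and gives evidence that it is near optimal.

Both analyses need a large array. The error bound of [1] is informative only for $M^2\gg dN$, and the algorithm of [2] inverts an $N\times N$ matrix of rank at most $M(M+1)/2$. We study smaller arrays, for which the problem becomes one of recovering a partition from noisy power sums of quadratic forms. Identifiability from exact power sums is studied in [3]. It is also known that low-dimensional mixtures and underdetermined source models admit pairs of parameters that are extremely hard to distinguish [4, 5]. These results do not determine how many samples reveal a random discrete key when the channel is known.

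### 1.1 Eavesdropping with a Small Array

Let $N=Rd$ with $d\ge2$. Alice and Bob share a uniformly random partition $\mathcal B=\{J_1,\dots,J_R\}$ of $\{1,\dots,N\}$ into blocks of size $d$. Its entropy is
$$\mathsf H=\log\frac{N!}{(d!)^R R!}=(N-R)\log R+O(N).$$
Alice sends independent messages $x_1,\dots,x_L$ with the law used in [1]: the blocks are independent, and each is standard Gaussian with probability $p$ and zero otherwise. Throughout, $p\in(0,1)$ is fixed.

Eve has her own channel $A\in\mathbb R^{M\times N}$, with i.i.d. $\mathcal N(0,1)$ entries. She knows $A$, $p$ and $d$, has unlimited computing power, and observes
$$y_\ell=(pN)^{-1/2}Ax_\ell,\qquad \ell=1,\dots,L.$$
The scaling is only for convenience. With $M\ll N$ she cannot decode the messages herself. She can still steal the key, which lets its holder impersonate Alice or decode the recordings of a full-size array.

Following Shannon [6], we measure the leakage by $I(L)=I(\mathcal B;y_1,\dots,y_L\mid A)$. For fixed $\theta\in(0,1)$, the *lifespan* of the key is
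$$L_\theta=\min\{L: I(L)\ge\theta\mathsf H\}.$$

### 1.2 Contributions and Paper Organization

Section 2 expresses the statistical distance between two keys through cumulants. In Section 3, Theorem 3 gives $\log L_\theta$ up to a factor $1+o(1)$ for every $M=N^{o(1)}$, and Corollary 4 makes it explicit for fixed $M$. Theorem 5 gives $L_\theta$ up to a constant factor for polynomial $M$. It shows that $L_{\rm crit}$ is correct up to logarithms between $M\approx N^{1/4}$ and $M\approx N^{1/2}$, and too small by a power of $N$ below that range. Proposition 6 treats long blocks. The proofs are in the appendices.

### 1.3 Notation

We write $a_i$ for the columns of $A$ and $A_J$ for its column submatrices. The spectral and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_F$. A *form* is a homogeneous polynomial in $u\in\mathbb R^M$, equipped with the Frobenius inner product of its symmetric coefficient tensor. Thus $\|fg\|\le\|f\|\|g\|$, and $\langle f,\langle a,u\rangle^n\rangle=f(a)$ in degree $n$. The forms of degree $2j$ have dimension
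$$n_j=\binom{M+2j-1}{2j}.$$
The Hellinger distance is given by $h^2=\int(\sqrt P-\sqrt{P'})^2$. The constants $c,C>0$ depend only on fixed parameters, and "w.h.p." means with probability tending to one as $N\to\infty$.

Let $\operatorname{dist}(\mathcal B,\mathcal B')$ be $1/d$ times the number of ordered pairs that share a block of $\mathcal B$ but not of $\mathcal B'$. It lies in $[1,N]$ for distinct keys. A block whose largest intersection with a block of $\mathcal B'$ has size $k$ contributes at least $d-k$. By matching the blocks with $k>d/2$, two keys at distance $m$ can be labelled so that they differ in at most $2m$ indices. Hence
$$\#\{\mathcal B':\operatorname{dist}(\mathcal B,\mathcal B')\le m\}\le N^{4m}.\tag{1}$$

## 2. Leakage through the Cumulants

### 2.1 Structure of the Cumulants

Let $P_{\mathcal B}$ be the law of one snapshot given $A$ and $\mathcal B$, and let $\kappa_j=\kappa_j(p)$ be the cumulants of a Bernoulli$(p)$ variable. For small $u$,
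$$\log \mathrm E\,e^{\langle u,y\rangle}=\sum_{j\ge1}\frac{\kappa_j\,S_j(u)}{j!\,(2pN)^j},\qquad S_j(u)=\sum_{r=1}^R\|A_{J_r}^\top u\|^{2j}.$$
The form $S_1$ does not depend on the key. Call $j\ge2$ *admissible* if $p\ne1/2$ or $j$ is even.

**Lemma 1 (Bernoulli cumulants).** *Let $j\ge 2$.*

1. *We have $|\kappa_j|\le j!$, and $\kappa_j=0$ if $j$ is not admissible.*
2. *The polynomial $\kappa_j(p)$ has exactly $j-2$ zeros in $(0,1)$, and $\kappa_{j+1}$ vanishes at none of them.*
3. *For every $\eta>0$ there is $C_\eta$ such that the admissible $j$ with $|\kappa_j|<C_\eta^{-j}j!$ have upper density less than $\eta$.*

### 2.2 Statistical Distance between Two Keys

A prime marks quantities attached to a second key $\mathcal B'$. For an integer $2\le s\le R$, set
$$\varrho=\sum_{j=2}^s\frac{|\kappa_j|}{j!}\Big(\frac{s}{pN}\Big)^j\|S_j-S_j'\|,\qquad \gamma=\max_{|J|=d}\frac{\|A_JA_J^\top\|_F}{pN}.$$
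The next result adapts the moment comparisons for Gaussian location mixtures of [7, 8] to mixtures of covariances.

**Proposition 2 (Distances from cumulants).** *Fix $\beta\in(0,1)$ and suppose that*
$$\|AA^\top/N-I\|_F\le N^{-\beta}/2,\qquad sR\gamma^2\le N^{-3\beta}.\tag{2}$$
*For large $N$ there are laws $\tilde P_{\mathcal B}$, within total variation $\exp(-sN^\beta/8)$ of $P_{\mathcal B}$, such that all pairs of keys satisfy*
$$\mathrm{KL}(\tilde P_{\mathcal B}\|\tilde P_{\mathcal B'})^{1/2}\le C^s(\varrho+N^{-\beta s}),\tag{3}$$
$$h(\tilde P_{\mathcal B},\tilde P_{\mathcal B'})\ge C^{-s}\min(\varrho,1)-N^{-\beta s}.\tag{4}$$

Whenever we use this result, (2) holds on an event $\mathcal E$ of probability $1-o(1)$ that depends only on $A$, and $\log L=O(s\log N)$. Samples from $P_{\mathcal B}$ and $\tilde P_{\mathcal B}$ can then be coupled to agree w.h.p. Replacing one law by the other changes error probabilities by $o(1)$ and the leakage by $o(\mathsf H)$.

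Two standard bounds now apply. The first is a covering bound in the style of Yang and Barron [9]. Let $V$ be a function of $(A,\mathcal B)$ that takes at most $e^v$ values for each $A\in\mathcal E$. Let $\mathcal B'$ be an independent copy of $\mathcal B$ given $(A,V)$. The chain rule and the convexity of KL give
$$I(L)\le v+L\,\mathrm E\big[\mathbf 1_{\mathcal E}\,\mathrm{KL}(\tilde P_{\mathcal B}\|\tilde P_{\mathcal B'})\big]+o(\mathsf H).\tag{5}$$
The second is the Bhattacharyya bound. In the model $\tilde P$, the maximum likelihood estimate $\hat{\mathcal B}$ satisfies
$$\Pr(\hat{\mathcal B}=\mathcal B'\mid A,\mathcal B)\le \exp\big(-Lh^2(\tilde P_{\mathcal B},\tilde P_{\mathcal B'})/2\big).\tag{6}$$

## 3. Lifespan of the Block Structure

### 3.1 Arrays of Subpolynomial Size

Define
$$W(x)=\sum_{j\text{ admissible}}n_j\,(x-j)_+ .$$
For $\theta\in(0,1]$, let $T_\theta$ be the smallest positive solution of
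$$W(T)\log(N/T)=\theta\mathsf H.\tag{7}$$
Informally, $(N/T)^{2T}$ snapshots reveal $T-j$ digits in base $N/T$ of each coefficient of $S_j$, and (7) compares the total with the entropy of the key. The main work is to prove that these digits are almost free of redundancy.

**Theorem 3 (Sharp lifespan for small arrays).** *Let $d$ be fixed and $1\le M\le N^{o(1)}$. For every $\theta\in(0,1)$,*
$$\log L_\theta=(2+o(1))\,T_\theta\log(N/T_\theta).$$
*If $\log L\ge(2+\epsilon)T_1\log(N/T_1)$ for a fixed $\epsilon>0$, then w.h.p. Eve can place all but $o(N)$ indices in their correct blocks.*

For fixed $M$ we have $W(T)\sim(2T)^{M+1}/(4(M+1)!)$, with half this value when $p=1/2$. We also have $\mathsf H\sim(N-R)\log N$ and $\log(N/T_\theta)\sim\frac M{M+1}\log N$. Solving (7) gives the following.

**Corollary 4 (A fixed number of antennas).** *Let $M$ and $d$ be fixed. Put $c_M=4(M+1)!\,\big(\frac M{M+1}\big)^M$ if $p\ne1/2$, and twice this value if $p=1/2$. Then*
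$$\log L_\theta\sim\big(c_M\,\theta\,(N-R)\big)^{1/(M+1)}\log N.$$
*In particular, $L_\theta=N^{(2+o(1))\sqrt{\theta(N-R)}}$ for $M=1$ and $p\neq1/2$.*

### 3.2 Arrays of Polynomial Size

For larger arrays, the lifespan is set by the first nonvanishing cumulant that has enough coefficients to describe the key.

**Theorem 5 (Staircase of lifespans).** *Fix an integer $t\ge2$ and $\epsilon\in(0,1)$. Suppose that*
$$d\le M^2N^{-\epsilon},\qquad M(M+d)\le N^{1-\epsilon},\qquad N\log N=o(M^{2t}),\tag{8}$$
*and, if $t\ge3$, that $M^{2t-2}=o(N)$. If $\kappa_t(p)\ne0$, put $t^*=t$. Otherwise assume $d\le M$ and put $t^*=t+1$. Then for every $\theta\in(0,1)$,*
$$L_\theta\asymp d\log N\,\Big(\frac{N^2}{dM^2}\Big)^{t^*}.$$
*A constant multiple of this number of snapshots lets Eve recover $\mathcal B$ exactly w.h.p.*

For $t=2$, the lifespan has order $L_{\rm crit}/\log^3N$. For fixed $d$ and $M=N^\mu$, its exponent is $2t^*(1-\mu)$. When $p\ne1/2$, this exponent jumps from $3$ to $9/2$ as $\mu$ falls below $1/4$. Beyond that point, even knowing all fourth moments to any polynomial precision reveals only $o(\mathsf H)$ about the key.

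### 3.3 Alice's Choice of Parameters

By Lemma 1, on step $t$ Alice has exactly $t-2$ values of $p$ that move her to the next step. For example, take $M=N^{1/5}$ and $d$ fixed. Up to logarithms, $L_{\rm crit}$ is $N^{3.2}$, whereas the lifespan is $N^{4.8}$ for $p\ne1/2$ and $N^{6.4}$ for $p=1/2$.

She can also lengthen her blocks.

**Proposition 6 (Long blocks).** *There is an absolute constant $C$ such that, if $d\ge C(M+\log N)$ and $R\to\infty$, then*
$$\log(CML_\theta)\ge(4\theta-o(1))\,\frac{d\log R}{M(M+1)}.$$

For $d\ge M^2N^{\epsilon}$, the lifespan therefore exceeds $\exp(N^\epsilon)$. The first condition in (8) is thus necessary up to factors $N^\epsilon$.

All these results concern the number of snapshots, and our estimator searches over all keys. We leave open the cost of efficient attacks, the windows around the jumps, and exact recovery at the threshold of Theorem 3.

## A. Proof of Lemma 1

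The zeros of $1-p+pe^x$ are $\zeta_n=\log\frac{1-p}p+(2n+1)\pi i$ for $n\ge0$, together with their conjugates. Write $\phi_n=\arg\zeta_n$. Hadamard's factorization gives
$$\frac{\kappa_j}{j!}=-\frac2j\sum_{n\ge0}|\zeta_n|^{-j}\cos(j\phi_n),\qquad j\ge2.$$
Since $|\zeta_n|\ge(2n+1)\pi$, and all $\phi_n$ equal $\pi/2$ when $p=1/2$, this proves part 1. It also proves part 3 for $p=1/2$.

If $p\neq1/2$, the $\phi_n$ are distinct. Choose $n_0$ such that $\phi_{n_0}/\pi$ is irrational or has denominator larger than $1/\eta$. The $j$ with $\cos(j\phi_{n_0})=0$ then have density less than $\eta$. For each $n\le n_0$, the $j$ with $0<|\cos(j\phi_n)|<1/j$ have density zero, by periodicity or equidistribution. For all other large $j$, the first nonzero term of the series has index at most $n_0$ and dominates the rest. This proves part 3.

Finally, $\kappa_2=p(1-p)$ and $\kappa_{j+1}=p(1-p)\,d\kappa_j/dp$. By induction and Rolle's theorem, $\kappa_j$ has degree $j$ and $j$ simple zeros in $[0,1]$, including both endpoints. Part 2 follows. ∎

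## B. Proof of Proposition 2

**Truncation.** Given the activation bits $b_r$, a snapshot has law $\mathcal N(0,I+\Delta)$ with $I+\Delta=(pN)^{-1}\sum_rb_rA_{J_r}A_{J_r}^\top$. We have $\mathrm E\Delta=AA^\top/N-I$. The variable $\|\Delta-\mathrm E\Delta\|_F$ has mean at most $\sqrt R\gamma$, and changing one bit changes it by at most $\gamma$. By (2) and McDiarmid's inequality,
$$\Pr(\|\Delta\|_F>N^{-\beta})\le\exp(-sN^\beta/8).$$
Define $\tilde P_{\mathcal B}$ by conditioning on $\|\Delta\|_F\le N^{-\beta}$.

Let $m_j(u)=\mathrm E(u^\top\Delta u)^j$, and let $\tilde m_j$ be its conditional version. Since $\|\Delta\|_F\le N$ always,
$$\|\tilde m_j\|\le N^{-\beta j}\ \text{ for all }j,\qquad \|\tilde m_j-m_j\|\le N^{-2s}\ \text{ for }j\le s.\tag{9}$$

**From distances to moments.** Let $Q=\mathcal N(0,I)$ and $g=d\tilde P_{\mathcal B}/dQ$. For $k\in\{4,-2\}$, the $k$-th moment under $Q$ of $d\mathcal N(0,I+\Delta)/dQ$ is
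$$\det(I+\Delta)^{(1-k)/2}\det(I+(1-k)\Delta)^{-1/2}=e^{O(\|\Delta\|_F^2)}.$$
By Jensen's inequality, $\|g\|_{L^4(Q)}\le2$ and $\|1/g\|_{L^2(Q)}\le2$. Moreover,
$$\mathrm E_Q\big[g\,e^{\langle u,y\rangle-\|u\|^2/2}\big]=\sum_j\frac{\tilde m_j(u)}{2^jj!}.$$
Thus $g-g'$ has only even Hermite components, and the component $f_j$ of degree $2j$ satisfies
$$\|f_j\|_{L^2}^2=4^{-j}\tbinom{2j}j\|\tilde m_j-\tilde m_j'\|^2.$$
Gaussian hypercontractivity [10] gives $\|f_j\|_{L^4}\le3^j\|f_j\|_{L^2}$. Since $\mathrm{KL}\le\mathrm E_Q[(g-g')^2/g']\le2\|g-g'\|_{L^4}^2$,
$$\mathrm{KL}^{1/2}\le2\sum_j3^j\|\tilde m_j-\tilde m_j'\|.\tag{10}$$
By Cauchy–Schwarz,
$$\|f_j\|_{L^2}^2=\mathrm E_Q[f_j(g-g')]\le h\,\big(2\,\mathrm E_Q[f_j^2(g+g')]\big)^{1/2}\le3^{j+1}h\,\|f_j\|_{L^2}.$$
Hence
$$h\ge C^{-j}\|\tilde m_j-\tilde m'_j\|.\tag{11}$$

**From moments to cumulants.** Work with even polynomials modulo terms of degree above $2s$. If $\varphi_j$ is the part of $\varphi$ of degree $2j$, then $|\varphi|=\sum_js^j\|\varphi_j\|$ is a submultiplicative norm. We have $\sum_jm_j/j!=e^K$, where
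$$K=u^\top(\mathrm E\Delta)u+\sum_{j=2}^s\frac{\kappa_jS_j}{j!\,(pN)^j}.$$
Here $|K-K'|=\varrho$. Also $s\gamma=o(1)$ by (2) and $s\le R$, so $|K|\le sN^{-\beta}+2R(s\gamma)^2\le s$.

Put $m_*=\max_{j\le s}\|m_j-m'_j\|$. From $|e^K-e^{K'}|\le e^s\varrho$ and $j!\le s^j$ we get $m_*\le e^s\varrho$. Conversely, $|e^{K-K'}-1|\le e^s|e^K-e^{K'}|\le e^{2s}m_*$. When this is at most $1/2$, the logarithmic series gives $\varrho\le2e^{2s}m_*$. Therefore
$$\tfrac12e^{-2s}\min(\varrho,1)\le m_*\le e^s\varrho.$$
Together with (9), (10) and (11), this proves (3) and (4). ∎

## C. Proof of Theorem 3

Fix $\theta\in(0,1]$ and $\eta\in(0,1/4)$. Write $T=T_\theta$ and $\lambda=N/T$. For large $x$ we have $cx^2\le W(x)\le x^2M^{2x}$. Hence $T\to\infty$, $T=O(\sqrt N)$ and $\log\lambda\asymp\log N$.

Take $\beta=1/8$ and $s=\lceil32T\rceil$. Let $\mathcal E$ be the event that the first bound in (2) holds and all entries of $A$ are at most $\log N$ in absolute value. It holds w.h.p., since $\mathrm E\|AA^\top/N-I\|_F^2=M(M+1)/N$. On $\mathcal E$ we have $\gamma\le N^{-1+o(1)}$, so (2) holds. Uniformly over keys and over $j\le s$,
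$$\|S_j\|\le\lambda^{o(T)},\qquad \Big(\frac s{pN}\Big)^j=\lambda^{-j+o(T)},\qquad C^s=\lambda^{o(T)},\qquad N^{-\beta s}\le\lambda^{-4T}.$$

### C.1 Lower Bound on the Lifespan

Let $T^-=(1-2\eta)T$. For each admissible $j\le T^-$, let $V$ record the point nearest to $S_j$ in a net of mesh $\lambda^{j-T^-}$. Since $W$ is convex and $W(0)=0$, the volume bound for nets gives
$$v\le\sum_{j\le T^-\text{ adm.}}n_j\,(T^--j+o(T))\log\lambda\le W((1-\eta)T)\log\lambda\le(1-\eta)\theta\mathsf H.$$
Two keys with the same $V$ have $\varrho\le\lambda^{-T^-+o(T)}$. For $L\le\lambda^{2(1-3\eta)T}$, (3) and (5) give $I(L)\le(1-\eta)\theta\mathsf H+o(\mathsf H)$.

### C.2 A Small-Ball Estimate

Fix orthonormal bases of the spaces of forms. Let $F=F(\mathcal B,\mathcal B')\in\mathbb R^D$ be a deterministic selection of $D=o(N)$ coordinates of $(S_j-S_j')_{2\le j\le2T}$.

**Lemma 7 (Joint anticoncentration).** *Fix $\alpha>0$ and a key $\mathcal B$. There is an event $\mathcal G\subset\mathcal E$ of probability $1-o(1)$ such that, for every $\mathcal B'$ with $\operatorname{dist}(\mathcal B,\mathcal B')\ge\alpha N$ and every Borel set $\Omega\subset\mathbb R^D$,*
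$$\Pr(\mathcal G,\ F\in\Omega)\le\lambda^{\eta TD/2}\operatorname{vol}(\Omega)+e^{-2\mathsf H}.$$

*Proof.* Put $\delta=\lambda^{-\eta T/8}$. The norms $z_i=\|a_i\|$ are independent of each other and of the directions of the columns, and their densities are at most $1$. Given the directions, $F$ is a polynomial of degree at most $4T$ in the $z_i$. Write $\partial_i=\partial/\partial z_i$. On $\mathcal E$ we have $\|\partial_iF\|\le\lambda^{o(T)}\le1/\delta$.

For $i\ne i'$ in a block $J$ of $\mathcal B$, let $w_{ii'}$ consist of the selected coordinates of $(\partial_i\partial_{i'}S_j)_j$. It depends only on $A_J$. If $\mathcal B'$ separates $i$ from $i'$, then
$$\partial_i\partial_{i'}F=w_{ii'}.$$
This identity lets a single event handle all competing keys.

*Step 1: one block.* Identify a unit vector $\xi\in\mathbb R^D$ with forms $\xi_j$ of degree $2j$. The function
$$f(A_J)=z_iz_{i'}\langle\xi,w_{ii'}\rangle=\sum_j4j(j-1)\big\langle\xi_j,\ \langle a_i,u\rangle^2\langle a_{i'},u\rangle^2\|A_J^\top u\|^{2j-4}\big\rangle$$
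is a polynomial of degree at most $4T$ in the entries of $A_J$. When $a_i=a_{i'}=a/\sqrt2$ and the other columns vanish, it equals $\sum_jj(j-1)\xi_j(a)$.

Some $j$ has $\|\xi_j\|\ge(2T)^{-1/2}$, and polarization gives $\max_{\|a\|=1}|\xi_j(a)|\ge(e^2M)^{-j}\|\xi_j\|$. The coefficients of a univariate polynomial of degree $n$ are at most $3^n$ times its maximum modulus on $[-1,1]$. Hence $|f(X_0)|\ge\lambda^{-o(T)}$ for some $X_0$ with $\|X_0\|_F\le1$.

The Remez inequality [11] states that, for a polynomial $g$ of degree at most $n$ on an interval of length $\ell$, the set $\{|g|\le\varepsilon\max|g|\}$ has length at most $4\ell\varepsilon^{1/n}$. Apply it on each ray from $X_0$, with $\ell=\sqrt{Md}\log N$. On that segment, $\{|f|\le N\delta\}$ has length at most $\lambda^{-\eta/32+o(1)}$.

Polar coordinates then show that this set has probability $o(1)$ under the standard Gaussian law centered at $X_0$. By Cauchy–Schwarz and $\|X_0\|_F\le1$, the same holds under the centered law. Since $z_iz_{i'}\le N$ w.h.p.,
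$$\sup_{\|\xi\|=1}\Pr\big(|\langle\xi,w_{ii'}\rangle|\le\delta\big)=o(1).$$

*Step 2: all directions at once.* Fix the positions of $i$ and $i'$ within a block. The $R$ blocks then give i.i.d. vectors $w_{ii'}$. Slabs in $\mathbb R^D$ have VC dimension $O(D)$, so the expected largest deviation of their empirical frequencies is $O(\sqrt{D/R})=o(1)$ [12]. There are at most $d^2$ choices of positions. Thus w.h.p., simultaneously for all unit $\xi$, only $o(N)$ pairs satisfy $|\langle\xi,w_{ii'}\rangle|\le\delta$. Let $\mathcal G$ be the intersection of this event with $\mathcal E$.

*Step 3: the Jacobian.* Fix $\mathcal B'$. Greedily choose $n\ge\alpha N/(6d)$ pairs $(i_k,i_k')$ that are joined by $\mathcal B$ and separated by $\mathcal B'$, such that no block of either key meets two of them. This is possible because there are at least $\alpha Nd$ candidates and each choice excludes at most $6d^2$.

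Fix $\xi$, and condition on everything except the $z_{i_k'}$. Then $g_k=\langle\xi,\partial_{i_k}F\rangle$ is a polynomial in $z_{i'_k}$ alone, with derivative $g_k'=\langle\xi,w_{i_ki'_k}\rangle$. It has at most $4T$ intervals of monotonicity. The events
$$\{|g_k|\le2\delta^3,\ |g_k'|>\delta\}$$
are therefore conditionally independent, each with probability at most $16T\delta^2\le\delta$. On $\mathcal G$, the inequality $\max_k|g_k|\le2\delta^3$ forces at least $n/2$ of them to occur.

Take a union bound over a $\delta^4$-net of unit vectors. Since $D=o(n)$ and $T\to\infty$, the total probability is at most
$$(3/\delta^4)^D2^n\delta^{n/2}\le\delta^{n/4}\le e^{-2\mathsf H}.$$
On the rest of $\mathcal G$, every unit $\xi$ satisfies $\max_i|\langle\xi,\partial_iF\rangle|\ge\delta^3$. We can then choose $D$ of the vectors $\partial_iF$ successively, each at distance at least $\delta^3$ from the span of the previous ones. Their determinant has modulus at least $\delta^{3D}$.

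*Step 4: volume.* There are at most $N^D$ choices of these indices. Fix one, and condition on everything except the corresponding $z_i$. By Bézout's theorem, each value of $F$ has at most $(4T)^D$ preimages with nonzero Jacobian. By the area formula, the probability that $F\in\Omega$ and this determinant has modulus at least $\delta^{3D}$ is at most $(4T)^D\delta^{-3D}\operatorname{vol}(\Omega)$. Finally, $(4TN)^D\delta^{-3D}\le\delta^{-4D}=\lambda^{\eta TD/2}$. ∎

### C.3 Upper Bound on the Lifespan

Call $j$ *good* if $|\kappa_j|\ge C_{\eta/8}^{-j}\,j!$, and put $T^+=(1+\eta)T$. By Lemma 1, at most $\eta T/4$ admissible $j\le2T$ are not good. So if the $k$-th admissible order is $j\le T$, the $k$-th good order lies in $[j,j+\eta T]$. Since $n_j$ is nondecreasing,
$$\sum_{j\le T^+\text{ good}}n_j\,(T^+-j)\ge W(T).\tag{12}$$

Let $F$ consist of all coordinates of the good orders $j\le T^+$. If there are more than $N/\sqrt T$ of them, keep only $D=\lfloor N/\sqrt T\rfloor$. Let $\Omega$ be the centered box with half-width $\lambda^{j-(1+3\eta)T}$ in each coordinate of order $j$. Then
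$$\lambda^{\eta TD/2}\operatorname{vol}(2\Omega)\le\lambda^{-\eta TD-\sum(T^+-j)}\le e^{-(1+\eta/2)\theta\mathsf H},$$
where the sum runs over the retained coordinates. If none was discarded, the last inequality follows from (7), (12) and $T^+D\ge W(T)$. Otherwise it follows from $TD\gg N$.

By Lemma 7 and Markov's inequality, w.h.p.
$$\#\{\mathcal B':\operatorname{dist}(\mathcal B,\mathcal B')\ge\alpha N,\ F(\mathcal B,\mathcal B')\in2\Omega\}\le Ne^{(1-(1+\eta/2)\theta)\mathsf H}.\tag{13}$$

Now take $L=\lceil\lambda^{2(1+4\eta)T}\rceil$. If $F(\mathcal B,\mathcal B')\notin\Omega$, then $\varrho\ge\lambda^{-(1+3\eta)T-o(T)}$, and (4) gives $Lh^2\ge\lambda^{\eta T}\gg\mathsf H$. Summing (6) over all keys shows that $F(\mathcal B,\hat{\mathcal B})\in\Omega$ w.h.p.

For $\theta=1$, the set in (13) is empty. Hence $\operatorname{dist}(\mathcal B,\hat{\mathcal B})<\alpha N$ w.h.p. for every $\alpha>0$, which is the recovery statement.

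For $\theta<1$, Eve forms the list $\{\mathcal B':F(\hat{\mathcal B},\mathcal B')\in\Omega\}$. W.h.p. it contains $\mathcal B$, and all its members satisfy $F(\mathcal B,\mathcal B')\in2\Omega$. Its size is then bounded by (1) and (13). Since $N^{4\alpha N}\le e^{9\alpha\mathsf H}$, Fano's inequality for lists gives
$$\mathsf H-I(L)\le\max\{9\alpha,\ 1-(1+\eta/2)\theta\}\,\mathsf H+o(\mathsf H).$$
For small $\alpha$ this yields $I(L)\ge\theta\mathsf H$. Letting $\eta\to0$ completes the proof. ∎

## D. Proof of Theorem 5

Put $\psi=dM^2/N^2$, so that $\psi\ge N^{-2}$ and $R\psi\le1$. Since $R\ge N^\epsilon$, we have $\mathsf H\asymp N\log N$. We use Gaussian concentration in the following form [13]: if two sets are at distance $r$, their standard Gaussian probabilities satisfy
$$\Pr(E_1)\Pr(E_2)\le e^{-r^2/4}.\tag{14}$$

Take $\beta=\epsilon/4$. Let $\mathcal E$ be the event that the first bound in (2) holds and that, for all $|J|=d$,
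$$\|A_J\|_2^2\le C(M+d\log N),\qquad\|A_J\|_F^2\le2dM,\qquad\|A_JA_J^\top-dI\|_F^2\le CdM^2.\tag{15}$$

This event holds w.h.p. The bound from (2) follows from Markov's inequality. The first two bounds in (15) follow from standard Gaussian tails and $M\ge N^{\epsilon/2}$. For the third, $\|A_JA_J^\top-dI\|_F$ has second moment $dM(M+1)$, and it is $C\sqrt{M+d\log N}$-Lipschitz where the first bound holds. By (14), the third bound fails there with probability at most $2\exp(-cdM^2/(M+d\log N))\le N^{-2d}$, which allows a union bound over $J$.

Fix $s=\lceil(2t+4)/\beta\rceil$. On $\mathcal E$ we have $R\gamma^2\le CM(M+d)/N$, so (2) holds. Also $N^{-2\beta s}=o(\psi^{t+1}/d)$, so the additive errors in (3) and (4) are negligible below.

### D.1 Lower Bound on the Lifespan

Define the forms
$$\bar q=\frac{d\|u\|^2}{pN},\qquad e_r=\frac{\|A_{J_r}^\top u\|^2}{pN}-\bar q,\qquad U_i=\sum_re_r^{\,i}.$$
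Then $\|\bar q\|^2=d^2M/(pN)^2\le1$ for large $N$. Since $U_0$ and $U_1$ do not depend on the key,
$$\frac{S_j-S_j'}{(pN)^j}=\sum_{i=2}^j\binom ji\bar q^{\,j-i}(U_i-U_i').\tag{16}$$
On $\mathcal E$ we have $\|U_i\|\le C$ for $2\le i\le s$. Let $V$ record $U_2,\dots,U_{t-1}$ to precision $N^{-s}$. Then $v=0$ if $t=2$, and $v=O(M^{2t-2}\log N)=o(\mathsf H)$ otherwise.

In (5), the pair $(A,\mathcal B')$ has the same law as $(A,\mathcal B)$. The $e_r$ are i.i.d., and hypercontractivity gives $\mathrm E\|e_r\|^{2i}\le C\psi^i$. Hence
$$\mathrm E\|U_i-U_i'\|^2\le4\,\mathrm E\|U_i-\mathrm EU_i\|^2\le CR\psi^i.$$
The terms of (16) with $i<t$ are $O(N^{-s})$ on $\mathcal E$, so $\mathrm E[\mathbf 1_{\mathcal E}\varrho^2]\le CR\psi^t$.

If $\kappa_t=0$, the order $j=t$ is absent from $\varrho$. Every remaining term with $i=t$ then carries a factor $\bar q$, and $\|\bar q\|^2\le C\psi$ because $d\le M$. In both cases, (3) and (5) give
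$$I(L)\le CLR\psi^{t^*}+o(\mathsf H)$$
for polynomially large $L$. Therefore $L_\theta\ge c\,d\log N\,\psi^{-t^*}$.

### D.2 Upper Bound on the Lifespan

**Lemma 8 (Separation of all keys).** *Assume (8) and fix $\mathcal B$. W.h.p., every $\mathcal B'$ satisfies*
$$\|S_t-S_t'\|^2\ge c\,d^{t-1}M^{2t}\operatorname{dist}(\mathcal B,\mathcal B').$$

*Proof.* Fix $\mathcal B'$ at distance $m\ge1$. By (1), it suffices to show that the inequality fails on $\mathcal E$ with probability at most $N^{-10m}$.

*Step 1: a tensor.* Let $\mathcal T$ be the symmetric tensor of order $2t$ that represents
$$\sum_{J\in\mathcal B}\|x_J\|^{2t}-\sum_{J\in\mathcal B'}\|x_J\|^{2t},\qquad x\in\mathbb R^N.$$
The tensor of $S_t-S_t'$ is $A^{\otimes2t}\mathcal T$. Consider the entries $(i_1,i_1,\dots,i_t,i_t)$ with all indices in one block of $\mathcal B$ and with $i_1,i_2$ separated by $\mathcal B'$. There are $md^{t-1}$ of them, each at least $1/(2t-1)!!$. So $\|\mathcal T\|_F^2\ge cmd^{t-1}$.

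The tensor of $\|x_J\|^{2t}$ is an average, over pairings of the modes, of products of $t$ identity matrices on $J$. Different blocks of one key occupy disjoint rows and columns of any flattening. Hence every flattening of $\mathcal T$ along a nonempty proper set of modes has squared spectral norm at most $4d^t$. Along a single mode, the bound is $4d^{t-1}$.

Take $2t$ disjoint groups $A^1,\dots,A^{2t}$ of $M_0=\lfloor M/(2t)\rfloor$ rows of $A$. View
$$Z=(A^1\otimes\dots\otimes A^{2t-1}\otimes I)\,\mathcal T$$
as an $M_0^{2t-1}\times N$ matrix. Then $\|S_t-S_t'\|\ge\|Z(A^{2t})^\top\|_F$. Put $\tau^2=\mathrm E\|Z\|_F^2=M_0^{2t-1}\|\mathcal T\|_F^2$.

*Step 2: a fourth moment.* Expand
$$\|Z^\top Z\|_F^2=\sum_{a,b,i,i'}Z_{ai}Z_{ai'}Z_{bi}Z_{bi'}$$
and apply Wick's formula to the four copies of $\mathcal T$. The last mode is contracted as $(13)(24)$. Each other mode is contracted as $(12)(34)$ with weight $M_0^2$, or as $(13)(24)$ or $(14)(23)$ with weight $M_0$.

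If all modes have type $(13)(24)$, the term equals $\tau^4/M_0^{2t-1}$. Otherwise, sum over the modes of that type first. The contraction becomes the inner product of the Gram matrix of a flattening $\mathcal T^\flat$ with a rearrangement of its entries. It is therefore at most $\|\mathcal T^\flat\|_2^2\|\mathcal T\|_F^2$.

When the first $2t-1$ modes all have type $(12)(34)$, the flattening is along a single mode. Every remaining term has weight at most $M_0^{4t-3}$. Step 1 now gives
$$\mathrm E\|Z^\top Z\|_F^2\le C\tau^4/\nu,\qquad\nu=\min\{M^{2t-1},\ m,\ mM/d\}.$$

*Step 3: $Z$ is far from low rank.* Let $n=\lfloor c'\nu\rfloor$ for a small constant $c'$. Let $\Phi$ be the Frobenius distance from $Z$ to the matrices of rank at most $n$, so that
$$\Phi^2\ge\|Z\|_F^2-\sqrt n\,\|Z^\top Z\|_F.$$
Hypercontractivity and the Paley–Zygmund inequality give $\Pr(\|Z\|_F^2\ge\tau^2/2)\ge c$. By Step 2 and Markov's inequality, $\Pr(\Phi\ge\tau/2)\ge c/2$.

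Let $\mathcal E'$ be the projection of $\mathcal E$ on $(A^1,\dots,A^{2t-1})$. A block $J$ contributes to $Z$ an average of tensor products of one factor $A^k_J$ and $t-1$ factors $A_J^k(A_J^{k'})^\top$ with $k\ne k'$. The latter are submatrices of $A_JA_J^\top-dI$, and the blocks of one key contribute to disjoint columns.

Comparing two points of $\mathcal E'$ one factor at a time and using (15), we find that $Z$, and hence $\Phi$, is $\Lambda$-Lipschitz on $\mathcal E'$, with
$$\Lambda^2=C(dM^2)^{t-1}\,\frac{M+d\log N}M.$$
By (14),
$$\Pr(\mathcal E',\ \Phi\le\tau/4)\le Ce^{-c\tau^2/\Lambda^2}\le C\exp\Big(-\frac{c\,mM^2}{M+d\log N}\Big).\tag{17}$$

*Step 4: the last group of rows.* Condition on $Z$ with $\Phi>\tau/4$, and let $\sigma_k$ be its singular values. Then $\|Z(A^{2t})^\top\|_F^2=\sum_k\sigma_k^2X_k$ with independent $X_k\sim\chi^2_{M_0}$.

Put $w_k=\min\{\sigma_k^2,\ \tau^2/(16(n+1))\}$. Either the largest $n+1$ weights are capped, or no weight beyond the $n$-th is. In both cases $\sum w_k\ge\tau^2/16$, and so $(\sum w_k)^2\ge(n+1)\sum w_k^2$. The lower tail bound for weighted chi-square sums [14] gives
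$$\Pr\Big(\sum w_kX_k\le\frac{M_0}2\sum w_k\Big)\le\exp\Big(-\frac{M_0(\sum w_k)^2}{16\sum w_k^2}\Big)\le e^{-cM\nu}.\tag{18}$$
By (8) and $m\le N$, the exponents in (17) and (18) exceed $m\log N$ by a factor tending to infinity. On $\mathcal E$ and outside these two events, $\|S_t-S_t'\|^2\ge M_0\tau^2/32$, as required. ∎

Apply Lemma 8 with $t^*$ in place of $t$. By Lemma 1, $\kappa_{t^*}\neq0$. Since $m\psi^{t^*}/d\le1$, (4) shows that w.h.p. every key at distance $m$ from $\mathcal B$ has $h^2\ge cm\psi^{t^*}/d$.

For $L=\lceil Cd\log N\,\psi^{-t^*}\rceil$ with $C$ large, (1) and (6) give $\hat{\mathcal B}=\mathcal B$ w.h.p. Fano's inequality then gives $I(L)=(1-o(1))\mathsf H$. ∎

## E. Proof of Proposition 6

W.h.p. all $R$ matrices $A_{J_r}A_{J_r}^\top/d$ have spectrum in $[1/2,2]$. Let $V$ record whether this holds and, if so, the nearest point to each matrix in a spectral-norm net of mesh $(100LM)^{-1/2}$. The logarithm of the number of values of $V$ is at most $\frac14RM(M+1)\log(CLM)$.

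Consider two keys with the same net points, and couple the activations of their corresponding blocks. Their conditional covariances agree up to a factor $1\pm O((LM)^{-1/2})$ in the semidefinite order. The KL divergence of one snapshot is therefore $O(1/L)$. The chain rule, as in (5), gives
$$I(L)\le\tfrac14RM(M+1)\log(CLM)+o(\mathsf H).$$
The claim follows because $\mathsf H\sim Rd\log R$. ∎
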